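# Optimal Online Task Offloading with Local Coordination in Small Cell Networks of Any Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Overlapping small cells compete for tasks, so one changed decision can displace another, and the displacement can travel across the network. Learning-based offloading frameworks guard against this cascade with a central controller. We determine how much coordination learning needs. We assume bounded-degree coverage, measured link qualities with independent smooth fading, and some local slack in the constraints. Arrivals and contexts are otherwise arbitrary. In our framework, LCSC, each of $M$ cells exchanges estimates only within $O(\log T)$ hops over a horizon of $T$ slots. No task is duplicated, and each cell meets its long-term service and resource constraints with probability $1-O(T^{-2})$. For $\sigma$-Hölder rewards on $D$-dimensional contexts, the regret against the exact centralized optimum is $\tilde O(MT^{(\sigma+D)/(3\sigma+D)})$. We prove that this regret is optimal up to a logarithmic factor even for centralized algorithms, and that a logarithmic radius is necessary. Without fading, a polynomial radius is necessary. The analysis rests on a sharp law for cascades: their worst-case expected length is bounded independently of the network size, and is doubly exponential in the inverse noise level.

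**CCS CONCEPTS:** Networks → Network algorithms; Theory of computation → Online learning algorithms.

**KEYWORDS:** Task Offloading, Online Learning, Local Algorithms, Correlation Decay

## 1 INTRODUCTION

Dense cellular networks place edge servers at small cell nodes (SCNs), close to the devices that offload work to them. An SCN can serve only a few tasks per slot. It learns the value and the resource demand of a task only by serving it. Since coverage areas overlap, its decisions are also tied to those of its neighbors.

Zhang *et al.* [23] formulated this setting as a constrained contextual bandit problem with many agents. They singled out an obstacle called *cascade sub-optimality*. An SCN that loses its preferred task takes another, which may be the preferred task of a third SCN, and so on. Their framework therefore lets the macrocell assign all tasks, using a greedy approximation.

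Cascades raise two difficulties. First, the right decision at one cell may depend on data far away, so coordination may have to grow with the network. Second, small estimation errors may add up along a cascade, so learning may become harder for every cell as cells are added. The question behind both is *how far a cell must look in order to learn as well as an ideal central controller, and how well that is*. We answer it for networks with independent fading. Our contributions are as follows.

**First**, we design LCSC (Local Coordination for Small Cells). With a radius of $O(\log T)$ hops, its regret per cell is $\tilde O(T^{(\sigma+D)/(3\sigma+D)})$ and its expected violation at each cell is $O(1/T)$ (Theorem 1). The benchmark is the exact optimum of every slot. No constant depends on the number of cells.

**Second**, we prove matching lower bounds (Theorem 3). A central controller cannot improve the regret exponent. Any regret of the form $O(MT^{1-\epsilon})$ needs radius $\Omega(\log T)$. Without fading it needs radius $\Omega(T^{\epsilon})$.

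**Third**, we determine how long cascades are. Suppose that each weight in a bounded-degree assignment problem carries independent noise of width about $1/\Lambda$. Then the expected length of a cascade is at most $\exp(\exp(O(\Lambda)))$ on every network, and its radius has an exponential tail (Theorem 2). The double exponential is attained (Theorem 4).

Sec. 2 discusses earlier work and Sec. 3 gives the model. Sec. 4 presents and analyzes LCSC. Sec. 5 states the lower bounds, and Sec. 6 concludes.

## 2 RELATED WORK

**Task Offloading and Contextual Bandits.** Our formulation comes from [23]. The regret exponent $2/3-\sigma/D$ stated there is negative when $D=\sigma=1$, because its proof multiplies the learning and discretization errors, so we do not use it as a benchmark. Chen *et al.* [4] study combinatorial bandits with changing arms and Hölder contexts. Nika *et al.* [17] obtain essentially the exponent $(1+D)/(2+D)$ in the Lipschitz case, and Qin and Zhang [18] treat general function classes. Fiez *et al.* [8] analyze learning with greedy matchings. These algorithms are centralized. In cooperative bandits with local communication [5], agents share observations but do not compete for tasks.

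Margin conditions give fast rates for a single decision [2, 20]. Our difficulty is to obtain such a rate for $M$ coupled decisions at a cost that is only linear in $M$. Our treatment of long-term constraints, by multipliers and a small tightening, follows [15, 16].

**Locality of Optimal Assignments.** Gamarnik *et al.* [11] proved correlation decay for matchings with exponential weights on sparse random graphs. Correlation decay is used to design decentralized algorithms in [10]. Lam and Sen [14] ask whether it holds for matchings on all bounded-degree graphs. For exponential weights, they prove an exponential rate on locally tree-like graphs and a polynomial rate for degree at most three. Krishnan and Ray [13] prove decay without a rate on tori. Recent preprints study ground states on random trees [12] and on bipartite graphs [24]. Locality of strongly convex flow problems is studied in [19], and belief propagation on perturbed matching instances in [3].

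The closest technique is that of [13], which shifts weights locally to force an unmatched vertex onto a disagreement path. Comparing probabilities by local modification is also classical in percolation [1]. Our modification is quantitative and needs no symmetry of the graph. It handles capacities, arbitrary means and arbitrarily narrow noise. To our knowledge, the regret–radius bounds and the doubly exponential law are new.

## 3 SYSTEM MODEL

### 3.1 System Overview

There are $M$ SCNs and $T$ slots. In slot $t$, a bipartite *coverage graph* $G_t$ joins each SCN to the tasks it can reach. Its edges are called links, and its degrees are at most $\Delta\ge2$. Task $i$ has a context $\phi_i\in[0,1]^D$. Link $e$ has a known offloading cost $\pi_e\in[0,1]$, possibly zero. The graph, contexts and costs may depend arbitrarily on the past.

Let $G_t(m,r)$ be the subgraph induced by the vertices within $r$ hops of SCN $m$. An algorithm is *$r$-local* if the decision of $m$ depends on the current slot only through this subgraph and the data attached to it.

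### 3.2 Task Offloading Problem

**Random Processes.** Before deciding, SCN $m$ measures the quality $v_e\in[0,1]$ of each of its links $e=(m,i)$. This is the likelihood that the task is completed.

**Assumption 1.** *Given the past and the current graph, contexts and costs, the $v_e$ are independent. Each has a density whose total variation on $\mathbb R$ is at most $\Lambda$.*

The densities are unknown and may differ across links and slots. Any unimodal density of height at most $\Lambda/2$ qualifies, such as the uniform density on an interval of length $2/\Lambda$.

After serving $e$, the SCN observes the value per unit resource $U_e\in[0,1]$ and the resource consumption $Q_e\in[0,1]$.

**Assumption 2.** *Given everything up to and including the current decisions, the pairs $(U_e,Q_e)$ are independent, with means $\theta_e=\theta_m(\phi_i)\ge\theta_0>0$ and $q_e=q_m(\phi_i)$. The unknown functions $\theta_m$ and $q_m$ change by at most $L\|\phi-\phi'\|^\sigma$ between contexts $\phi$ and $\phi'$, where $0<\sigma\le1$.*

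The expected compound reward of $e$ is $g_e=\theta_ev_e-\pi_e$.

**Problem Formulation.** Each SCN has an integer capacity $c\ge1$, a service target $\alpha\in[-1,c]$ and a resource budget $\beta\in[0,c+1]$. In slot $t$, an oracle chooses $p_e\in[0,1]$ to solve

$$\mathrm{OPT}_t=\max\ \sum_e g_ep_e\tag{1}$$

subject to the following constraints for every SCN $m$ and task $i$:

$$\sum_{e\ni m}p_e\le c\ \ \text{(1a)},\qquad \sum_{e\ni i}p_e\le1\ \ \text{(1b)},\qquad \sum_{e\ni m}v_ep_e\ge\alpha\ \ \text{(1c)},\qquad \sum_{e\ni m}q_ep_e\le\beta\ \ \text{(1d)}.$$

**Assumption 3.** *For some $\zeta\in(0,1]$, every SCN has in every slot a set of at most $c$ tasks, covered by no other SCN, that satisfies (1c) and (1d) with slack $\zeta$.*

Taking $\alpha=-1$ and $\beta=c+1$ removes both constraints, and then Assumption 3 holds automatically.

**Metrics.** The algorithm serves a set $I_t$ of links, of which $I_{m,t}$ belong to SCN $m$. It must satisfy (1a) and (1b) in every slot, and (1c) and (1d) in the long term. Put

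$$y_{m,t}=\Big(\alpha-\sum_{e\in I_{m,t}}v_e,\ \ \sum_{e\in I_{m,t}}Q_e-\beta\Big).$$

The regret, and the violation of SCN $m$, are

$$R(T)=\mathbb E\sum_t\Big(\mathrm{OPT}_t-\sum_{e\in I_t}g_e\Big),\qquad V_m(T)=\mathbb E\,\Big\|\Big[\sum_t y_{m,t}\Big]_+\Big\|_1 .$$

### 3.3 Discussion

Unlike [23], we assume that link quality is measured before the decision and that the mean functions do not drift. We also add the costs $\pi_e$ and Assumptions 1 and 3. Some assumption like Assumption 1 is necessary for a logarithmic radius, by Theorem 3(c). Assumption 3 models devices near the center of a cell, and the analysis uses it to bound violations.

Our constants are very large. The results identify rates, and do not prescribe a numerical radius for a deployment.

## 4 ALGORITHM DESIGN AND ANALYSIS

### 4.1 Challenges and Solutions

We handle (1c) and (1d) with two multipliers per SCN, and the unknown means with optimistic estimates on a partition of the context space. Each slot then becomes a maximum-weight assignment problem. Two challenges remain.

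The first is consistency. Neighboring SCNs see different subgraphs, so their local optima may claim the same task. We let an SCN accept a link only when its view *certifies* that the link belongs to the global optimum, whatever lies outside the view.

The second is the cost of estimation errors. Errors of size $\eta$ cost $O(M\eta)$ per slot under the usual analysis. The optimal rate requires $O(M\eta^2)$. We must therefore show that errors made everywhere at once change a given decision with probability only $O(\eta)$.

Both challenges reduce to bounding cascades, which we now define. Let $H$ be a finite weighted bipartite graph with integer capacities $b_x\ge0$. An *assignment* is an edge set with degree at most $b_x$ at each vertex $x$. Let $F_H(b)$ be the maximum weight of an assignment. If $b_x\ge1$, the *marginal value* of $x$ is

$$X_H(x;b)=F_H(b)-F_H(b-\mathbf 1_x).$$

The *cascade from $x$* is the symmetric difference of the optimal assignments for $b$ and $b-\mathbf 1_x$. When there are no ties, it is a path starting at $x$ (Appendix A.1).

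Write $\Omega(w)$ for the optimal assignment of a graph $G$ under weights $w$. Comparing the best assignments with and without $e=(m,i)$ gives, in the absence of ties,

$$e\in\Omega(w)\iff w_e>\tau_e:=X_{G-e}(m;b)+X_{G-e}(i;b-\mathbf 1_m).\tag{2}$$

The threshold $\tau_e$ does not depend on $w_e$.

### 4.2 Algorithm Details

Set

$$\eta=\Big(\frac{\ln T}{T}\Big)^{\frac{\sigma}{3\sigma+D}},\qquad J=\big\lceil\sqrt D\,(L/\eta)^{1/\sigma}\big\rceil^D,\qquad B=\frac{4c}{\zeta}+4,$$

$$W=\frac{17cJ\ln T}{\eta}+6c\sqrt{T\ln T},\qquad \nu=\frac{BW}{T}.$$

Since $\sigma\le1\le D$, we have $W=O(T\eta^2)$. Split $[0,1]^D$ into $J$ equal cubes. The mean functions vary by at most $\eta$ on each cube. The capacities $b$ are $c$ at SCNs and $1$ at tasks.

**Algorithm 1: LCSC at SCN $m$**

Start with $\lambda=(\lambda_1,\lambda_2)=(0,0)$. For each cube, keep the number $N$ of its tasks served by $m$ and their average observations $\bar U$ and $\bar Q$. In each slot:

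1. For each link $e=(m,i)$, use the cube of $\phi_i$ to compute $\mathrm{rad}=\eta+\sqrt{2\ln T/N}$, which is infinite if $N=0$.
2. Let $\hat\theta_e$ be $\bar U+\mathrm{rad}$ clipped to $[\theta_0,1]$. Let $\hat q_e$ be $\bar Q-\mathrm{rad}$ clipped to $[0,1]$.
3. Set $\hat w_e=(\hat\theta_e+\lambda_1)v_e-\pi_e-\lambda_2\hat q_e$, and exchange these weights within $r$ hops.
4. Serve the links accepted by Alg. 2, and update the cube statistics.
5. Replace $\lambda$ by $\lambda+(y_{m,t}+(\nu,\nu))/W$ clipped to $[0,B]^2$.

**Algorithm 2: Certify link $e=(m,i)$**

1. Let $H=G_t(m,r)-e$, with weights $\hat w$. Let $\partial$ be the set of vertices at distance exactly $r$ from $m$ in $G_t$.
2. Accept $e$ if and only if
$$\hat w_e>\max_{H'\in\{H,H-\partial\}}X_{H'}(m;b)+\max_{H'\in\{H,H-\partial\}}X_{H'}(i;b-\mathbf 1_m).$$

Alg. 2 solves six assignment problems, so its running time is polynomial in the size of the view.

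### 4.3 Regret and Violation Analysis

**Theorem 1.** *Under Assumptions 1–3 there is a constant $C$, depending only on $\Delta,c,\Lambda,\theta_0,L,\sigma,D,\zeta$, with the following property. For all $M$, $T\ge3$ and $r\ge2$, LCSC is $r$-local, always satisfies (1a) and (1b), and has*

$$R(T)\le CM\Big[T^{\frac{\sigma+D}{3\sigma+D}}(\ln T)^{\frac{2\sigma}{3\sigma+D}}+Te^{-r/C}\Big].$$

*Each SCN satisfies both long-term constraints with probability at least $1-C(T^{-2}+Te^{-r/C})$. In particular, $r=\lceil3C\ln T\rceil$ gives $R(T)=\tilde O(MT^{(\sigma+D)/(3\sigma+D)})$ and $V_m(T)=O(1/T)$ for every $m$.*

The main step is a bound on cascades. For $\Lambda\ge1$, call edge weights *$\Lambda$-smooth* if they are independent, are at most $1$, and have densities of total variation at most $\Lambda$. Such densities are bounded by $\Lambda/2$. Negative weights are allowed.

**Theorem 2.** *There is $\xi=\xi(\Delta,\Lambda)\le\exp(\exp(C_\Delta\Lambda))$ with the following property. In every bipartite graph of maximum degree at most $\Delta$, with any capacities and $\Lambda$-smooth weights, the cascade $P$ from any vertex $o$ satisfies*

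$$\mathbb E|P|\le\xi,\qquad \Pr[P\text{ reaches distance }r\text{ from }o]\le\xi e^{-r/\xi}\quad\text{for all }r.$$

*Proof.* See Appendix A.1. □

The next two lemmas, stated for the same class of graphs, resolve the two challenges of Sec. 4.1.

**Lemma 1.** *Let the weights be $\Lambda$-smooth.*

*(a) Let $H$ be an induced subgraph of $G$. Let $\partial$ be a set of its vertices, all on one side, that includes every vertex of $H$ with a neighbor outside $H$. If $x\in H$ is at distance at least $r\ge1$ from $\partial$, then $X_G(x;b)$ lies between $X_H(x;b)$ and $X_{H-\partial}(x;b)$, and*

$$\mathbb E|X_H(x;b)-X_{H-\partial}(x;b)|\le\xi e^{-r/\xi}.$$

*(b) A link accepted by Alg. 2 belongs to every optimal assignment. A given link belongs to the optimum but is rejected with probability at most $\Lambda\xi e^{-(r-1)/\xi}$.*

**Lemma 2.** *Let the pairs $(w_e,w'_e)$ be independent across edges, with $|w_e-w'_e|\le\epsilon$. Suppose that $(1-s)w+sw'$ is $\Lambda$-smooth for every $s\in[0,1]$. Then each edge lies in $\Omega(w)\triangle\Omega(w')$ with probability at most $\Lambda(1+2\xi)\epsilon$.*

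*Proofs.* See Appendix A.2. □

Call a link *settled* if $\hat\theta_e-\theta_e$ and $q_e-\hat q_e$ both lie in $[0,4\eta]$. Let $\mathrm{err}_e$ be the larger of these two differences. Call a link *dropped* if it lies in $\Omega(\hat w)\setminus I_t$. Let $\lambda_{m,t}$ be the multipliers of SCN $m$ at the start of slot $t$.

We may assume that $T$ is large enough that $\nu+4c\eta\le\zeta/2$. Smaller $T$ are covered by enlarging $C$.

**Lemma 3.** *With probability $1-O(T^{-2})$, a given SCN is **reliable**: both differences are nonnegative on all its links in all slots, and the sum of $\mathrm{err}_e$ over all unsettled links it serves is at most $17cJ\ln T/\eta$.*

**Lemma 4.** *For every SCN $m$ we have $-\sum_t\lambda_{m,t}\cdot y_{m,t}\le O(W)$. Outside an event of probability $O(T^{-2})$, if no link of $m$ is ever dropped, then $\sum_ty_{m,t}\le0$ in both coordinates.*

*Proofs.* See Appendix A.3. □

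**Proof of Theorem 1.** Fix a slot and condition on everything that precedes its link qualities. Define the true Lagrangian weights

$$w_e=(\theta_e+\lambda_1)v_e-\pi_e-\lambda_2q_e,$$

using the multipliers of the SCN of $e$. Split $\hat w-w=\delta'+\delta''$ into its parts on settled and unsettled links, and put $w'=w+2\delta'$.

Each coordinate of $\hat w$, and of any convex combination of $w$ and $w'$, has the form $av_e-a'$ with fixed $a\in[\theta_0,B+2]$ and $a'\ge-B$. After division by $2B+2$, these vectors are $((2B+2)\Lambda/\theta_0)$-smooth. So Lemmas 1 and 2 apply with constants independent of $M$ and $T$.

By Lemma 1(b), $I_t\subseteq\Omega(\hat w)$, which gives (1a) and (1b). Each link is dropped with probability $O(e^{-r/C})$. A union bound over the at most $\Delta T$ links of an SCN, together with Lemma 4, gives the claim on long-term constraints. The bound on $V_m(T)$ follows because the violation is always $O(T)$.

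For the regret, let $\bar y_{m,t}$ be $y_{m,t}$ with $q_e$ in place of $Q_e$. The oracle satisfies (1c) and (1d), and the bipartite assignment polytope is integral. Hence

$$\mathrm{OPT}_t\le w(\Omega(w))+\sum_m(\lambda_2\beta-\lambda_1\alpha).$$

Write $\Omega=\Omega(w)$, $\hat\Omega=\Omega(\hat w)$ and $\Gamma=w(\Omega)-w(\hat\Omega)$. Subtracting the algorithm's reward gives

$$\mathrm{OPT}_t-g(I_t)\le\Gamma+(1+B)|\hat\Omega\setminus I_t|-\sum_m\lambda_{m,t}\cdot\bar y_{m,t}.\tag{3}$$

Optimality of $\hat\Omega$ gives $\Gamma\le(\delta'+\delta'')(\hat\Omega)-(\delta'+\delta'')(\Omega)$. Doubling this inequality and subtracting $\Gamma$ yields

$$\Gamma\le\big[w'(\hat\Omega)-w'(\Omega)\big]+2\big[\delta''(\hat\Omega)-\delta''(\Omega)\big].\tag{4}$$

With $\Omega'=\Omega(w')$, the first bracket is at most

$$w'(\Omega')-w'(\Omega)\le2\delta'(\Omega')-2\delta'(\Omega)\le8(1+B)\eta\,|\Omega'\triangle\Omega|.$$

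There are at most $\Delta M$ links, so by Lemma 2 its expectation is $O(M\eta^2)$.

Now sum the second bracket over all slots. At a reliable SCN we have $0\le\delta''_e\le(1+B)\mathrm{err}_e$. Such an SCN contributes at most $O(W)$, plus $O(1)$ per dropped link. An unreliable SCN contributes at most $O(T)$, and this happens with probability $O(T^{-2})$.

Finally, $\mathbb E[\lambda_{m,t}\cdot\bar y_{m,t}]=\mathbb E[\lambda_{m,t}\cdot y_{m,t}]$, so Lemma 4 bounds the last term of (3). Altogether,

$$R(T)=O\big(M(T\eta^2+W+Te^{-r/C})\big),$$

and $W=O(T\eta^2)$. □

## 5 PERFORMANCE LIMITS

We evaluate LCSC against lower bounds. They hold even if all SCNs share random bits and all data from earlier slots.

**Theorem 3.** *Let $c=1$, $\alpha=-1$, $\beta=2$, $\Lambda\ge2$ and $\theta_0\le1/4$. Consider algorithms that satisfy (1a) and (1b).*

*(a) For large $T$, every algorithm, local or not, has $R(T)=\Omega(MT^{(\sigma+D)/(3\sigma+D)})$ on some instance.*

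*(b) For $r\ge1$, every $r$-local algorithm has $R(T)\ge\lfloor M/(r+2)\rfloor\,T\,4^{-r}/64$ on some instance.*

*(c) If the link qualities are independent but need not have densities, the bound in (b) rises to $\lfloor M/(r+2)\rfloor\,T/8$.*

*Proof.* See Appendix A.4. □

Thus, in large networks, the radius needed for optimal regret is $\Theta(\log T)$. The next theorem shows that the double exponential in Theorem 2 is also necessary.

**Theorem 4.** *There is an absolute constant $c_1>0$ such that the following holds for all large $\Lambda$. Some bipartite graph of maximum degree at most $21$, with unit capacities and independent weights uniform on $[1-2/\Lambda,1]$, has a vertex whose cascade reaches distance $\exp(\exp(c_1\Lambda))$ with probability at least $c_1$.*

*Proof.* See Appendix A.5. □

For each fixed $\Delta\ge21$, the worst-case expected cascade length is therefore $\exp(\exp(\Theta(\Lambda)))$.

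## 6 CONCLUSION

Under independent fading, optimal learning for task offloading needs no central controller. A radius of $\Theta(\log T)$ hops is necessary and sufficient, and neither the regret per cell nor the violation at a cell grows with the network. The reason is that cascades have bounded expected length, whose dependence on the noise level we determined.

Two questions remain. Theorem 4 concerns cascades, and we do not know whether the constant in the regret must also be doubly exponential. Our proof also uses bipartiteness, so it does not cover offloading between peer devices.

## A APPENDIX

### A.1 Proof of Theorem 2

We show that the probability that a cascade passes through a typical vertex is at most a constant times the probability that it ends nearby. Since a cascade ends only once, this forces it to be short.

Call weights *generic* if no nontrivial combination of them with coefficients $0,\pm1$ vanishes. This holds almost surely. All paths below are simple and may consist of a single vertex.

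**Step 1: Cascades are shortest paths.** Let $V_0$ be the side containing $o$, and let $V_1$ be the other side. Given an assignment $\Omega$, direct each of its edges from $V_0$ to $V_1$, with cost $\ell=w_e$. Direct every other edge from $V_1$ to $V_0$, with cost $\ell=-w_e$. A vertex is an *entrance* if it lies in $V_0$ or has spare capacity. It is an *exit* if it lies in $V_1$ or has spare capacity.

Flipping a directed cycle, or a directed path from an entrance to an exit, preserves feasibility and lowers the weight by its cost. Conversely, the difference between $\Omega$ and any other assignment decomposes into such cycles and paths. So $\Omega$ is optimal if and only if all of them have nonnegative cost.

Let $\Omega$ be optimal. If $o$ has spare capacity, the cascade is trivial. Otherwise, the decomposition for any assignment feasible for $b-\mathbf 1_o$ contains a path starting at $o$, and flipping that path alone is at least as good. In both cases, $P$ is the cheapest directed path from $o$ to an exit. Denote its last vertex by $z$.

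**Step 2: Most vertices are good.** Set

$$\varepsilon=\Delta^{-50},\qquad \kappa=\frac{\varepsilon}{8\Lambda},\qquad n=\lceil1/\kappa\rceil+2,\qquad k=2n,\qquad K=\Delta^{2k+1}.$$

A ball of radius $2k$ has at most $K$ vertices.

Let $\rho_e$ be the density of $w_e$. Call $e$ *flexible* if $\rho_e(t)\ge\rho_e(w_e)/2$ whenever $|t-w_e|\le2\kappa$, and *rigid* otherwise. If $e$ is rigid, then $\rho_e(w_e)$ is less than twice the variation of $\rho_e$ on $[w_e-2\kappa,w_e+2\kappa]$. Integrating over $w_e$ shows that $e$ is rigid with probability at most $8\kappa\Lambda=\varepsilon$.

Call a vertex $u$ *good* if every undirected path with $k$ edges starting at $u$ has at least $n$ flexible edges. Let $\mathcal B_u$ be the ball of radius $k-1$ around $u$, and let $E_u$ be the set of edges meeting it. Then $|E_u|\le K$, and goodness of $u$ depends only on the weights in $E_u$. Also,

$$\Pr[u\text{ is not good}]\le\Delta^{2n}2^{2n}\varepsilon^n\le\Delta^{-46n}.$$

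We claim that, for every integer $j\ge1$,

$$\Pr[\text{some path from }o\text{ with at least }jK\text{ edges has fewer than }j/2\text{ good vertices}]\le2^{-j}.\tag{5}$$

On such a path, choose a maximal set of vertices that contains $o$ and has pairwise graph distances greater than $2k$. It has at least $j$ vertices. It is connected if we join vertices at distance at most $4k+1$. So it has a connected subset of size $j$ containing $o$, and at least half of that subset is not good.

Encoding such subsets by walks around spanning trees shows that there are at most $(\Delta^{4k+2})^{2j}\le\Delta^{20nj}$ of them. Within each subset, the goodness events are independent. The probability in (5) is therefore at most $\Delta^{20nj}2^j\Delta^{-23nj}\le2^{-j}$.

**Step 3: Passing implies stopping.** Let $\mathcal F_u$ be generated by the weights outside $E_u$. We prove that, if $o\notin\mathcal B_u$,

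$$\Pr[u\in P,\ u\text{ good}\mid\mathcal F_u]\le A\,\Pr[z\in\mathcal B_u\mid\mathcal F_u],\qquad A=1+nK16^K.\tag{6}$$

Fix generic weights outside $E_u$. Let $\mathcal E$ be the event that the weights are generic, $u\in P$, $u$ is good and $z\notin\mathcal B_u$. We construct a map $\Psi$ on $\mathcal E$ that changes only weights in $E_u$ and makes the cascade end in $\mathcal B_u$.

*A potential.* Let $\mathrm{fd}(x)$ be the least number of flexible edges on an undirected path from $u$ to $x$. Put

$$a(x)=\kappa\,[n-\mathrm{fd}(x)]_+,\qquad S=\{x:a(x)>0\}.$$

Since $u$ is good, $S\subseteq\mathcal B_u$, and so $a(o)=a(z)=0$. The function $a$ is constant across rigid edges and changes by at most $\kappa$ across flexible ones.

Keep the orientation given by the optimum $\Omega$. For $s\in[0,1]$, define new costs by

$$\ell_s(x,x')=\ell(x,x')+\begin{cases}s\,(a(x)-a(x'))&\text{on arcs of }P,\\ \kappa&\text{on other flexible arcs that meet }S,\\ 0&\text{on all remaining arcs.}\end{cases}$$

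Every arc satisfies

$$\ell_s(x,x')\ge\ell(x,x')+s\,(a(x)-a(x')),\tag{7}$$

so $\ell_s$ has no negative cycle.

*The first tie.* For $x\in P$, let $d(x)$ be the $\ell$-cost of the part of $P$ from $x$ to $z$. An *escape* from $y\in P$ is a directed path $Q$ from $y$ to an exit that meets $P$ only at $y$. Its cost $\ell_s(Q)$ does not depend on $s$. Put $\mathrm{gap}(Q)=\ell_0(Q)-d(y)$.

Since $P$ is the unique cheapest path, $\ell(Q)\ge d(y)$, with strict inequality if $y\ne z$. So gaps are nonnegative, and they are positive when $y\in S$. Define

$$s^*=\min\{\mathrm{gap}(Q)/a(y):\ y\in P\cap S,\ Q\text{ is an escape from }y\}.$$

We check that $0<s^*<1$. The arc of $P$ leaving $u$ has an endpoint $x\in V_0$ and an endpoint $y\in V_1$. Whichever way it points, $d(y)=d(x)-w_{xy}$. As $x$ is an entrance, $d(x)\ge0$, and hence $d(y)\ge-1$. As $y$ is an exit, the one-vertex escape from $y$ has gap at most $1$. Finally, $a(y)\ge\kappa(n-1)>1$.

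From now on, let $(y,Q)$ attain the minimum, with ties broken by a fixed order. Then $Q$ stays in $S$. Otherwise $a$ would fall from $a(y)$ to $0$ along $Q$, so $Q$ would contain at least $a(y)/\kappa$ flexible arcs meeting $S$. Its gap would be at least $a(y)$, contradicting $s^*<1$.

*Optimality at the tie.* Let $R$ be a directed path from some $x\in P$ to an exit, and let $x'$ be its last vertex on $P$. Split $R$ at $x'$ into $R_1$ and an escape $R_2$. Since $P$ is cheapest and $\ell$ has no negative cycle, $\ell(R_1)\ge d(x)-d(x')$. By (7) and the definition of $s^*$,

$$\ell_{s^*}(R)\ge\big[d(x)-d(x')+s^*(a(x)-a(x'))\big]+\big[d(x')+s^*a(x')\big]=d(x)+s^*a(x).\tag{8}$$

Now consider any path from an entrance to an exit. If it avoids $P$, its cost has not decreased. Otherwise, let $R_0$ be its part up to its first vertex $x$ on $P$. By (8), its new cost is at least $\ell(R_0)+d(x)$. This is the old cost of a path from an entrance to an exit, so it is nonnegative. Thus $\Omega$ is still optimal under $\ell_{s^*}$.

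By (8) with $x=o$, every path from $o$ to an exit costs at least $d(o)$. Both $P$ and the path $P'$ that follows $P$ to $y$ and then follows $Q$ cost exactly $d(o)$.

*Breaking the tie.* Let $f$ be the first flexible arc of $P$ after $y$. It exists because $a(y)>0=a(z)$. Its tail has potential $a(y)$, so $f\in E_u$. Add a further $\kappa s^*$ to the cost of $f$, and let $\Psi(w)$ be the weights corresponding to the resulting costs.

Under $\Psi(w)$, the assignment $\Omega$ is optimal and $P'$ is a cheapest path from $o$ to an exit. So whenever $\Psi(w)$ is generic, its cascade is $P'$, which ends in $S\subseteq\mathcal B_u$. Moreover, among paths from $o$ to an exit,

$$\kappa s^*=(\text{least cost of a path through }f)-(\text{least cost of a path}).\tag{9}$$

*Change of variables.* Give $w\in\mathcal E$ a label consisting of the flexible edges in $E_u$, the sets $\Omega\cap E_u$ and $P\cap E_u$, and the arc $f$. There are at most $K8^K$ labels. A label determines $a$. On a label class we can therefore write

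$$\Psi(w)=w+\mathbf p+s^*(w)\,\mathbf q,$$

where $\mathbf p$ and $\mathbf q$ are fixed vectors supported on $E_u$.

Split the class into finitely many pieces according to $(\Omega,P,y,Q)$. On each piece, $s^*=\mathrm{gap}(Q)/a(y)$ is an affine function of $w$. Adding $\mathbf q$ leaves the cost of $Q$ unchanged and raises $d(y)$ by $a(y)+\kappa$. The Jacobian determinant of $\Psi$ on the piece is thus

$$1+\nabla s^*\cdot\mathbf q=1-\frac{a(y)+\kappa}{a(y)}=-\frac{\kappa}{a(y)}.$$

Its absolute value is at least $1/n$. In particular, $\Psi(w)$ is generic outside a null set, which we discard.

The map $\Psi$ is injective on the whole label class. Indeed, $\Psi(w)$ determines its unique optimum $\Omega$, then $s^*$ by (9), and then $w$.

Only flexible weights in $E_u$ change, each by at most $2\kappa$. So the joint density at $\Psi(w)$ is at least $2^{-K}$ times that at $w$. Each label class therefore has conditional probability at most $n2^K\Pr[z\in\mathcal B_u\mid\mathcal F_u]$. Summing over labels and adding the case $z\in\mathcal B_u$ proves (6).

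**Step 4: Length.** Let $N$ be the number of good vertices on $P$. Each vertex lies in at most $K$ of the balls $\mathcal B_u$. Summing (6) over $u$ gives $\mathbb EN\le K+AK$. By (5),

$$\Pr[|P|\ge jK]\le2^{-j}+\Pr[N\ge j/2].$$

Hence $\mathbb E|P|\le K(2+2\mathbb EN)=O(AK^2)$.

**Step 5: Radius.** Let $h(x)$ be the least number of good vertices on an undirected path from $o$ to $x$. Define $h^\circ(u)$ in the same way, but without counting vertices within distance $2k$ of $u$. Then $h^\circ(u)$ is $\mathcal F_u$-measurable, and

$$h^\circ(u)\le h(x)\le h^\circ(u)+K\qquad\text{for }x\in\mathcal B_u.$$

Let $h^*=\max_{x\in P}h(x)$ and let $j>K$ be an integer. If $h^*\ge j$, consider the first vertex $u$ of $P$ with $h(u)\ge j$. It is good and has $h(u)=j$. It also has $o\notin\mathcal B_u$, since $j>K$. By (6),

$$\Pr[h^*\ge j]\le A\sum_u\Pr[z\in\mathcal B_u,\ j-K\le h^\circ(u)\le j]\le AK\,\Pr[|h(z)-j|\le K].\tag{10}$$

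Put $t_j=\Pr[h(z)\ge j]$. Since $h(z)\le h^*$, (10) gives $t_{j+K+1}\le AK(t_{j-K}-t_{j+K+1})$. That is,

$$t_{j+K+1}\le\frac{AK}{1+AK}\,t_{j-K}.$$

So $t_j$ decays exponentially on a scale $O(AK^2)$. By (10), so does $\Pr[h^*\ge j]$, with a prefactor $O(AK)$.

If $P$ reaches distance $jK$, then $h^*\ge j/2$ outside the event in (5). Both claims of the theorem now follow with $\xi=O(AK^3)$. Since $n=O_\Delta(\Lambda)$, this is at most $\exp(\exp(C_\Delta\Lambda))$. □

### A.2 Proofs of Lemmas 1 and 2

**Lemma 1(a).** We use the substitutes and complements property [9, 22]. For $x'\ne x$, the value $X_H(x;b)$ is nonincreasing in $b_{x'}$ if $x$ and $x'$ are on the same side, and nondecreasing otherwise.

Let $b'$ range over capacities on $H$ that equal $b$ off $\partial$ and lie between $0$ and $b$ on $\partial$. Let $\mathrm{out}(b')$ be the best weight obtainable from edges outside $H$ when the capacities on $\partial$ are $b-b'$. Then

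$$F_G(b)=\max_{b'}\,[F_H(b')+\mathrm{out}(b')],\qquad F_G(b-\mathbf 1_x)=\max_{b'}\,[F_H(b'-\mathbf 1_x)+\mathrm{out}(b')].$$

So $X_G(x;b)$ lies between the least and greatest values of $X_H(x;b')$. Since $\partial$ is on one side, these occur at full and at zero capacity on $\partial$. This proves the first claim, for all weights.

Next, subtract $s\in[0,1]$ from the weight of every edge of $H$ that meets $\partial$. The weights remain $\Lambda$-smooth. The marginal value of $x$ is continuous and piecewise linear in $s$. It equals $X_H(x;b)$ at $s=0$ and $X_{H-\partial}(x;b)$ at $s=1$. Its derivative is the difference between the total degrees of the two optima on $\partial$. This is $\pm1$ if the cascade from $x$ ends in $\partial$, and $0$ otherwise. Integrating and applying Theorem 2 for each $s$ proves the second claim.

**Lemma 1(b).** Let $\tau^+$ be the threshold in Alg. 2, and define $\tau^-$ with minima in place of maxima. Apply (a) in $G_t-e$, at $m$ and at $i$. This gives

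$$\tau^-\le\tau_e\le\tau^+,\qquad \mathbb E(\tau^+-\tau^-)\le2\xi e^{-(r-1)/\xi}.$$

An accepted link has weight above $\tau_e$, so it lies in every optimum. A rejected link of the optimum has weight in $[\tau^-,\tau^+]$. This interval is independent of the link's own weight, whose density is at most $\Lambda/2$. □

**Lemma 2.** Along the segment from $w$ to $w'$, each marginal value in (2) has derivative at most $\epsilon$ times the length of the corresponding cascade, in absolute value. Theorem 2 gives $\mathbb E|\tau_e(w')-\tau_e(w)|\le2\xi\epsilon$.

If the status of $e$ differs in the two optima, then (2) implies

$$|w_e-\tau_e(w)|\le\epsilon+|\tau_e(w')-\tau_e(w)|.$$

Both thresholds depend only on the other edges. Conditioning on those edges and using the density bound $\Lambda/2$ proves the lemma. □

### A.3 Proofs of Lemmas 3 and 4

**Lemma 3.** Fix a cube and list the tasks that the SCN serves in it, in order. The partial sums of $U_e-\theta_e$ and of $Q_e-q_e$ are martingales with increments of range at most $1$. By the Azuma–Hoeffding inequality, each $N$-th partial sum exceeds $\sqrt{2N\ln T}$ in absolute value with probability at most $2T^{-4}$.

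There are $J=O(T)$ cubes, and $N\le cT$. So with probability $1-O(T^{-2})$, both $\hat\theta_e-\theta_e$ and $q_e-\hat q_e$ always lie in $[0,\min(1,2\,\mathrm{rad})]$.

On this event, an unsettled link has $N<2\ln T/\eta^2$ and $\mathrm{err}_e\le\min(1,4\sqrt{2\ln T/N})$. For each value of $N$, at most $c$ links are served in the cube. The cube therefore contributes at most

$$c\Big(1+\sum_{1\le N<2\ln T/\eta^2}4\sqrt{2\ln T/N}\Big)\le\frac{17c\ln T}{\eta}.\qquad\square$$

**Lemma 4.** Write $\lambda^t=\lambda_{m,t}$ and $z_t=y_{m,t}+(\nu,\nu)$, so that $\|z_t\|_2\le5c$. Clipping does not increase the norm. Hence

$$\|\lambda^{t+1}\|_2^2\le\|\lambda^t\|_2^2+\frac2W\,\lambda^t\cdot z_t+\frac{25c^2}{W^2}.\tag{11}$$

Summing over $t$ gives

$$-\sum_t\lambda^t\cdot y_{m,t}\le2B\nu T+\frac{25c^2T}{2W}=O(W).$$

For the second claim, let $Z_t=\lambda^t_2\sum_{e\in I_{m,t}}(Q_e-q_e)$. By Azuma's inequality, with probability $1-O(T^{-2})$ its sum over every interval of slots is at most $Bc\sqrt{8T\ln T}$. Assume that this holds, that $m$ is reliable, and that no link of $m$ is dropped.

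In $\Omega(\hat w)$, the links of $m$ can be replaced by the set from Assumption 3 without affecting any other SCN. This replacement cannot increase the weight. Let $\hat y_t$ be $y_{m,t}$ with $\hat q_e$ in place of $Q_e$. Since $\hat q_e\le q_e$ and $|\hat\theta_ev_e-\pi_e|\le1$, we obtain

$$\lambda^t\cdot\hat y_t\le2c-\zeta\|\lambda^t\|_1 .$$

Let $\mathrm{err}_t$ be the total error on the unsettled links served by $m$ in slot $t$. Using $\nu+4c\eta\le\zeta/2$,

$$\lambda^t\cdot z_t\le2c-\tfrac\zeta2\|\lambda^t\|_1+B\,\mathrm{err}_t+Z_t .$$

When $\|\lambda^t\|_2\ge B-4=4c/\zeta$, the right side is at most $B\,\mathrm{err}_t+Z_t$. The sum of these terms over any interval is at most $BW$.

A maximal run of slots with $\|\lambda^t\|_2\ge B-4$ begins at norm at most $B-3$, because $5c/W\le1$. By (11), during the run and immediately after it,

$$\|\lambda^t\|_2^2\le(B-3)^2+2B+1<B^2 .$$

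So clipping at $B$ never occurs. It follows that $\sum_tz_t\le W\lambda^{T+1}\le(\nu T,\nu T)$, which is the claim. □

### A.4 Proof of Theorem 3

**(a)** Use $M$ isolated SCNs, each with at most one task per slot. Let $\pi_e=1/2$, let $v_e$ be uniform on $[0,1]$, let $U_e$ be Bernoulli and let $Q_e=0$.

For small $\epsilon\le1/4$, choose $J'=\Theta(\epsilon^{-D/\sigma})$ contexts at pairwise distance at least $(2\epsilon/L)^{1/\sigma}$. For each SCN and each such context, set $\theta=1/2\pm\epsilon$ with an independent uniform sign. These values extend to an $(L,\sigma)$-Hölder function with the same range. Present each context $n=\lceil\epsilon^{-3}\rceil$ times, choosing $\epsilon=\Theta(T^{-\sigma/(3\sigma+D)})$ so that $J'n\le T$.

Fix one SCN, one context and all other signs. Let $N$ count the acceptances there. Under the minus sign, each acceptance loses at least $\epsilon$. So if $\mathbb E_-N\ge1/(100\epsilon^2)$, the regret on these tasks is at least $1/(100\epsilon)$.

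Otherwise, the Kullback–Leibler divergence between the two laws of the history is at most $16\epsilon^2\mathbb E_-N\le0.16$. Markov's and Pinsker's inequalities give

$$\Pr\nolimits_+[N\ge1/(4\epsilon^2)]\le0.04+\sqrt{0.08}<0.33 .$$

By Chebyshev's inequality, with probability at least $3/4$ there are at least $1/(2\epsilon^2)$ of these tasks with $v_e\ge1-\epsilon$. Under the plus sign, rejecting one of them loses at least $\epsilon/4$. The regret is then at least

$$0.4\cdot\frac1{4\epsilon^2}\cdot\frac\epsilon4=\frac1{40\epsilon}.$$

Averaging over the signs and summing gives regret at least $MJ'/(200\epsilon)=\Omega(MT^{(\sigma+D)/(3\sigma+D)})$.

**(b)** Take $\theta\equiv1$ and $\pi\equiv0$. Use $\lfloor M/(r+2)\rfloor$ disjoint paths. Each starts at an SCN $m$ and has links $e_0,\dots,e_r$, whose qualities $v_0,\dots,v_r$ are uniform on $[0,1]$ and drawn afresh in every slot. The decision on $e_0$ cannot depend on $v_r$.

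Put $X_r=v_r$ and $X_j=[v_j-X_{j+1}]_+$. The best assignment with $e_0$ exceeds the best one without it by $v_0-X_1$. Also put $x_1=v_0$ and $x_{j+1}=v_j-x_j$. With probability $4^{-r}$, all of $x_1,\dots,x_r$ lie in $[1/4,1/2]$. This event does not involve $v_r$.

On this event, if $|v_r-x_r|\le1/4$, backward induction gives

$$X_1-v_0=(-1)^{r-1}(v_r-x_r).$$

The difference $v_r-x_r$ lies in each of $[1/8,1/4]$ and $[-1/4,-1/8]$ with probability $1/8$. Whatever $m$ decides, the path loses at least $1/8$ in one of these two cases.

**(c)** On the same paths, take $v_0=1/4$, take $v_j=1/2$ for $0<j<r$, and let $v_r$ be uniform on $\{0,1/2\}$. Then $X_1-v_0=\pm1/4$ with equal probability. Each path loses at least $1/8$ per slot in expectation. □

### A.5 Proof of Theorem 4

Let $\epsilon=2/\Lambda$ and $\mathcal I=[1-\epsilon,1]$. Let $G$ be a $21$-regular bipartite graph with $N$ vertices on each side, edge set $E$, and girth sufficiently large in terms of $\Lambda$. Such graphs exist, for example as double covers of those in [7]. We show that places where a cascade can end are doubly exponentially rare, while edges close to their thresholds are common.

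**Step 1: Unmatched vertices are rare.** Let $X_h$ be the marginal value of the root of the complete $20$-ary tree of depth $h$. By Lemma 1(a), $X_h$ converges in $L^1$ to some $X$. By the same lemma, the marginal value in $G-e$ of an endpoint of $e$ converges in law to $X$ as the girth grows, uniformly in $e$.

Considering the root's choice of partner shows that $X$ has the law of $\max_{j\le20}[w_j-X^{(j)}]_+$, where all variables are independent and the $X^{(j)}$ are copies of $X$. So its distribution function $\Phi$ satisfies

$$\Phi(x)=\psi\big(\mathbb E\,\Phi(w-x)\big)\quad\text{for }x\ge0,\qquad \psi(p)=(1-p)^{20},\tag{12}$$

with $w$ uniform on $\mathcal I$. In particular, $\Phi$ is continuous on $[0,\infty)$.

Let $p^*$ be the fixed point of $\psi$. Since $0.9^{20}>0.1$, we have $p^*>0.1$ and $|\psi'(p^*)|=20p^*/(1-p^*)>2$. Comparing $w-x$ with $x$ in (12) gives

$$\Phi(x)\le p^*\ \text{ for }x\le(1-\epsilon)/2,\qquad \Phi(x)\ge p^*\ \text{ for }x\ge1/2.\tag{13}$$

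Put $x_1=1/2-2\epsilon$ and $x_2=1/2+3\epsilon/2$. Let $s=p^*-\Phi(x_1)$ and $s'=\Phi(x_2)-p^*$.

First, $s>0$. Suppose that $\Phi(x)=p^*$ for some $x\in[0,x_1]$. Then (12) and (13) force $\Phi(1-x)=p^*$, and in turn $\Phi(x-\epsilon)=p^*$. Repeating this leads to a negative argument, where $\Phi=0$, which is a contradiction.

Next, $w-x_1$ is uniform on an interval centered at $x_2$, and $w-x_2$ is uniform on an interval centered at $x_1$. Monotonicity of $\Phi$, together with (12) and (13), gives

$$s\ge p^*-\psi(p^*+s'/2),\qquad s'\ge\psi(p^*-s/2)-p^*.$$

Thus $s\ge\chi(s)$ for a fixed smooth function $\chi$ with $\chi(0)=0$ and $\chi'(0)=\psi'(p^*)^2/4>1$. Since $s>0$, it follows that $s\ge s_0$ for an absolute constant $s_0>0$.

Two applications of (12) give

$$\Phi(x-\epsilon)\le\psi(\Phi(1-x))\le\psi(\psi(\Phi(x)))\qquad\text{for }\epsilon\le x\le x_1.$$

The derivative of $\psi\circ\psi$ is $400\,[t(1-t^{20})]^{19}$ with $t=1-p$, which is unimodal. So the only fixed points of $\psi\circ\psi$ are $0$, $p^*$ and $1$. Also, $\psi(\psi(p))\le(20p)^{20}\le p^2$ for $p\le20^{-3}$.

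Starting from $p^*-s_0$, the iterates therefore fall below $20^{-3}$ in a bounded number of steps, and each further step at least squares them. There are $\Lambda/4-O(1)$ steps from $x_1$ down to $0$. Hence, for large $\Lambda$ and large girth, a given endpoint of $e$ is unmatched in the optimum of $G-e$ with probability at most

$$\delta=\exp(-\exp(c_2\Lambda)),$$

where $c_2>0$ is absolute.

**Step 2: Many thresholds lie in $\mathcal I$.** By the van der Waerden bound [6], $G$ has at least $21^NN!/N^N\ge(21/\mathrm e)^N$ perfect matchings. Sauer's lemma [21] states that a family of more than $\sum_{i<j}\binom{|E|}{i}$ subsets of $E$ shatters a set of size $j$. So the perfect matchings shatter a set $E'$ with $|E'|\ge c_3|E|$, where $c_3>0$ is absolute.

Let $\mu=1-\epsilon/2$. Looking only at the weights in $E'$, choose a perfect matching whose edges in $E'$ are exactly those with $w_e>\mu$. Its expected weight is $N\mu+|E'|\epsilon/8$. The optimum has at most $N$ edges, so by (2),

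$$\sum_e\mathbb E\big[(w_e-\mu)\mathbf 1\{w_e>\tau_e\}\big]\ge|E'|\,\epsilon/8.$$

Given $\tau_e$, the term for $e$ is zero if $\tau_e\notin\mathcal I$, and is at most $\epsilon/8$ otherwise. Thus

$$\sum_e\Pr[\tau_e\in\mathcal I]\ge c_3|E|.\tag{14}$$

**Step 3: Counting paths by their ends.** Let $R_e$ be the symmetric difference of the best matching with $e$ and the best matching without it. It is almost surely a single path or cycle through $e$.

For a fixed path $R$, the probability $p(R)=\Pr[\tau_e\in\mathcal I,\ R_e=R]$ is the same for every $e\in R$. To see this, consider the set of weights in $\mathcal I^E$ at which two optimal matchings differ exactly by $R$. It lies in a hyperplane whose normal has entries $\pm1$ on $R$. Its projections along the coordinates $e\in R$ therefore have equal volumes. Up to null sets, these projections are the events in question.

Let $\ell=c_3/(4\delta)$, and take the girth greater than $2\ell$. Then any $R_e$ with at most $\ell$ edges is a path. If $e$ is an end edge of $R_e$, an endpoint of $e$ is unmatched in the optimum of $G-e$. Counting each path at an end edge gives

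$$\sum_e\Pr[\tau_e\in\mathcal I,\ |R_e|\le\ell]=\sum_{|R|\le\ell}|R|\,p(R)\le2\ell\delta|E|=\frac{c_3|E|}{2}.$$

By (14), some edge $e=(m,i)$ has $\Pr[|R_e|>\ell]\ge c_3/2$.

The set $R_e\setminus\{e\}$ is contained in the union of two cascades: the one from $m$ in $G-e$ and the one from $i$ in $G-m$. One of these has at least $(\ell-1)/2$ edges with probability at least $c_3/4$. By the choice of girth, it then reaches distance at least $(\ell-1)/2$. This is at least $\exp(\exp(c_1\Lambda))$ for a suitable $c_1\le c_3/4$. □
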